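# Exact rates for detecting ineffective features in pattern recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In binary classification, we test the hypothesis that deleting some components of the observation vector leaves the Bayes error probability unchanged. Györfi and Walk constructed strongly consistent tests under Lipschitz, margin and density conditions. We determine the smallest detectable increase of the Bayes error, including its logarithmic factor, and attain it by strongly consistent nearest neighbor tests. If one component is deleted, then the rate jumps as the margin exponent passes $1/2$. The jump disappears when the regression function vanishes with probability zero. In that case we also find the exact rate without a lower bound on the density.

AMS Classification: 62G10, 62C20.

Key words and phrases: Bayes error probability, feature selection, margin condition, minimax test, strong consistency

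## 1 The detection problem for classification

A feature is worth keeping only if it lowers the smallest achievable probability of error. When the distribution is unknown, this has to be decided by a test. Consistency guarantees a correct decision in the long run, but it does not tell how large the contribution of a feature must be in order to be noticed from $n$ samples. This paper is about the latter question.

Let $X\in\mathbb R^d$ have a distribution $\mu$ with a density, and let $Y$ be its $\pm1$ valued label. For a fixed $1\le s<d$, let $\hat X$ consist of the first $s$ components of $X$, with distribution $\hat\mu$. Put
$$D(x)=\mathbb E\{Y\mid X=x\},\qquad \hat D(u)=\mathbb E\{Y\mid \hat X=u\}.$$
Let $L^*$ and $\hat L^*$ be the Bayes error probabilities based on $X$ and $\hat X$. With $y^\pm=\max\{\pm y,0\}$, the error probability $L(g)$ of a decision $g$ satisfies $L(g)-L^*=\int (gD)^-d\mu$. Hence
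$$\Delta:=\hat L^*-L^*=\mathbb E\min\big\{\mathbb E\{D(X)^+\mid\hat X\},\ \mathbb E\{D(X)^-\mid\hat X\}\big\}.\tag{1}$$
The null hypothesis is $\Delta=0$. The data are two independent samples $\mathcal D_n$ and $\mathcal D_n'$, each consisting of $n$ independent copies of $(X,Y)$.

Given a class $\mathcal P$ of distributions and a sequence $\rho_n$, we look for a test such that

(I) if $\Delta>0$, then a.s. it rejects for all large $n$, whether or not the distribution is in $\mathcal P$;

(II) it rejects with probability $O(n^{-3})$, uniformly over the members of $\mathcal P$ with $\Delta=0$;

(III) for some $c$, it accepts with probability $O(n^{-3})$, uniformly over the members with $\Delta\ge c\rho_n$.

Properties (I) and (II) give strong consistency. We call $\rho_n$ the *detection rate* of $\mathcal P$ if such a test exists and

(IV) for some $c'>0$, every test has maximal error probabilities over $\{\Delta=0\}$ and $\{\Delta\ge c'\rho_n\}$, within $\mathcal P$, whose sum is at least $1-o(1)$.

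Let $S_{x,R}$ be the closed ball with center $x$ and radius $R$. In the following conditions $C\ge1$, $\alpha\ge0$, and $x,z$ range over the support of $\mu$.

- *Lipschitz condition:* $|D(x)-D(z)|\le C\|x-z\|$.
- *Modified Lipschitz condition:* $|D(x)-D(z)|\le C\mu(S_{x,\|x-z\|})^{1/d}$.
- *Weak margin condition:* $\mathbb E\{|D(X)|\mathbb I_{\{|D(X)|\le y\}}\}\le Cy^{1+\alpha}$ for $y>0$.
- *Strong margin condition:* $\mathbb P\{|D(X)|\le y\}\le Cy^\alpha$ for $y>0$.

Both margin conditions are void for $\alpha=0$. For $\alpha>0$, the strong one is, up to the constant, the weak one together with $\mathbb P\{D(X)=0\}=0$.

Györfi and Walk [7] studied $s=d-1$ and $0<\alpha\le1$. With the best tuning, the thresholds of their tests have the orders
$$n^{-\frac{1+\alpha}{d+2}}\ln n\qquad\text{and}\qquad n^{-\frac{1+\alpha}{d(1+\alpha)+2}}\ln n.\tag{2}$$
The first belongs to a partitioning test, under the Lipschitz condition and a density bounded below. The second belongs to a nearest neighbor test, under the modified Lipschitz condition.

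They state the weak margin condition, but the step leading to their formula (19) uses the strong one. The difference matters: for $D\equiv0$ and uniform $X$, their partitioning statistic has order $n^{-1/(d+2)}$, above the threshold. Their proofs also need a regular support to bound the cell probabilities from below, and they apply the smoothness condition to $\hat D$ as well. We therefore distinguish three classes.

- $\mathcal P_1$: $X$ takes values in $[0,1]^d$ and has density at least $1/C$ there. The Lipschitz and the weak margin conditions hold. Nothing is assumed about $\hat D$.
- $\mathcal P_2$: The modified Lipschitz and the strong margin conditions hold. If $\Delta=0$, then $|\hat D(u)|\le C\hat\mu(S_{u,\|u-u'\|})^{1/s}$ whenever $\hat D(u)\hat D(u')<0$.
- $\mathcal P_3$: $X$ has an arbitrary density on $[-C,C]^d$. The Lipschitz and the strong margin conditions hold. If $\Delta=0$, then $|\hat D(u)|\le C\|u-u'\|$ whenever $\hat D(u)\hat D(u')<0$.

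Here $u,u'$ range over a set of full $\hat\mu$-measure.

**Main result.** *For the following rates, (I)–(III) can be achieved for every $C$, and (IV) holds for every sufficiently large $C$.*

| class | margin exponent | detection rate $\rho_n$ |
|---|---|---|
| $\mathcal P_1$ | $0\le\alpha\le1$, $\ \alpha<(d-s)/2$ | $(n\ln^{2d+3}n)^{-(1+\alpha)/(d+2)}$ |
| $\mathcal P_2$ | $0\le\alpha<d$ | $(n\ln^{2d+3}n)^{-(1+\alpha)/(d+2)}$ |
| $\mathcal P_3$ | $\alpha\ge0$ | $(n\ln^{2d+3}n)^{-(1+\alpha)/(d+2+\alpha)}$ |
| $\mathcal P_1$ | $(d-s)/2<\alpha\le1$ | $(n/\ln n)^{-(1+\alpha)/(d+2)}$ |

The first three rows are proved in Sections 2 and 3, and the last one in Section 4. For $\mathcal P_1$ with $\alpha=(d-s)/2\le 1$, we only obtain the first rate as a lower bound and the last as an upper bound.

Both rates for $\mathcal P_1$ are of smaller order than the first threshold in (2). The rate for $\mathcal P_2$ improves on the second threshold by a power of $n$, and it is $o(n^{-1/2})$ for $\alpha\ge d/2$. The jump in $\mathcal P_1$ is specific to feature selection. Under the null hypothesis $D(u,\cdot)$ has a single unknown sign for each $u$, and above the critical exponent these signs can no longer be learned accurately enough.

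Györfi, Linder and Walk [6] later gave consistent tests with the dimension-free threshold $\ln n/\sqrt n$. A threshold is not a guarantee of power: by (IV), differences of that order cannot be detected uniformly over our classes if $\alpha<d/2$. For the related hypothesis of conditional independence, Sutherland [13] proved that no universally consistent test exists. The powers of $n$ in the table are those found by Audibert and Tsybakov [1] for learning a classifier. The closest minimax testing result known to us is that of Juditsky and Nemirovski [8], who determined, up to logarithmic factors, the rate for testing positivity of a signal in white noise.

Throughout, $n$ is large and $\ell=\ln n$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d,s,\alpha,C$.

## 2 A weighted nearest neighbor statistic

In this section we consider one of the first three rows of the table. From $\mathcal D_n$ we learn a decision $g$ that uses only $\hat X$. On $\mathcal D_n'$ we average $-g(X)Y$ with weights that favor the points where $gD<0$.

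Where the sign of $D$ is unclear, the weight estimates a polynomial of $D$. The use of polynomials for nonsmooth functionals goes back to Lepski, Nemirovski and Spokoiny [10]; see also [3] and [14]. We estimate the powers of $D$ by the truncated tensor product of Smolyak [12]. For location-dependent numbers of neighbors, see [4].

Put $\rho=\rho_n$, $\delta=\rho^{1/(1+\alpha)}$ and $t=\ell^2\delta$. Then
$$\frac{\ell}{nt^{d+2}}=\begin{cases}1&\text{for }\mathcal P_1,\mathcal P_2,\\ \delta^\alpha&\text{for }\mathcal P_3.\end{cases}\tag{3}$$
For a small $\kappa=\kappa(d,s,\alpha)>0$, let
$$q=\lceil\alpha\rceil+2,\quad m=\lfloor\kappa\ell\rfloor,\quad K=qm\le\ell,\quad M=10d^2K,\quad \eta=16^{-K}\delta.$$
The symbol $\xi$ stands for any factor of order $O(2^{cK})$ with $c$ independent of $\kappa$. We take $\kappa$ so small that each of the finitely many expressions below of the form $\xi n^{-c'}$, with $c'>0$ independent of $\kappa$, tends to zero.

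In $\mathcal P_1$ we have $\mu(S_{x,R})\gtrsim R^d$ for $x\in[0,1]^d$ and $R\le\sqrt d$, so the modified Lipschitz condition holds with some constant. Let $\Lambda_0\ge C$ bound this constant, and put $\Lambda_0=C$ for the other classes. The test uses a parameter $\Lambda\in[\Lambda_0,\ell]$, and all bounds are uniform in $\Lambda$.

**The first sample.** Let $D_{n,k}(x)$ be the average label of the $k$ nearest neighbors of $x$ in $\mathcal D_n$. Let $R_k(x)$ be the distance to the $(k+1)$-th neighbor, and $S_k(x)=S_{x,R_k(x)}$. Hats denote the same objects for the pairs $(\hat X_i,Y_i)$. With $\operatorname{sign}0=1$, define
$$g(x)=\operatorname{sign}\hat D_{n,\hat k}(\hat x),\qquad \hat k=\begin{cases}\lceil n\eta^s\rceil&\text{for }\mathcal P_1,\\ \lceil\ell/\eta^2\rceil&\text{for }\mathcal P_2,\mathcal P_3.\end{cases}$$
Let $w(x)=1$ for $\mathcal P_1,\mathcal P_2$, and $w(x)=\max_{\ell^2\le k\le n/4}nR_k(x)^d/k$ for $\mathcal P_3$. Put
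$$\sigma(x)=\Lambda\max\{t,(\ell w(x)/n)^{1/(d+2)}\},\qquad r(x)=36\sigma(x),\qquad G=\{\sigma\le2^{-M}\}.$$
For $\mathcal P_1$ and $\mathcal P_2$, this gives $\sigma\equiv\Lambda t$ and $G=\mathbb R^d$. On $G$ let $\tilde D(x)=D_{n,\lceil\ell/\sigma(x)^2\rceil}(x)$, and set
$$H=\{x\in G:g\tilde D<-r/2\},\qquad U=\{x\in G:|\tilde D|\le r/2\}.$$

**The polynomial.** With the Chebyshev polynomial $\mathcal T_m$, let
$$P(y)=\left(\frac{1-\mathcal T_m(1-2y)}{2m^2y}\right)^q=\sum_{i<K}p_iy^i.$$
The fraction equals $\sin^2(m\phi)/(m^2\sin^2\phi)$ at $y=\sin^2\phi$, and $\sinh^2(m\phi)/(m^2\sinh^2\phi)$ at $y=-\sinh^2\phi$. By the Chebyshev recursion, the absolute coefficients of $\mathcal T_m(1-2y)$ sum to at most $7^m$. Thus
$$P\ge1\text{ on }[-1,0],\qquad 0\le P(y)\le\min\{1,(m^2y)^{-q}\}\text{ on }(0,1],\qquad \sum_i|p_i|\le7^K.\tag{4}$$

**The second sample.** Let $B$ be the smallest odd integer that is at least $6\ell/K$. Then $B=O(1)$ and $BK\le8\ell$. From $\mathcal D_n'$ form $B$ disjoint groups, each consisting of $K$ disjoint blocks of size $N=\lfloor n/(8\ell)\rfloor$. Consider one group.

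For $x\in U$, let $k_0(x)$ be the power of two in $[\sigma^{-2},2\sigma^{-2})$, and $k_j=2^{-j}k_0$ for $0\le j\le M$. Note that $k_j\ge2^M$. Let $D_j^{(b)}(x)$ be the $k_j$-nearest-neighbor estimate from block $b<K$. With $D^{(b)}_{-1}=0$ and $W_0=1$, define
$$Z_j^{(b)}=\frac{D_j^{(b)}-D_{j-1}^{(b)}}{r},\qquad W_i=\sum_{j_1+\dots+j_i\le M}\ \prod_{b=1}^iZ_{j_b}^{(b)},\qquad W=\sum_{i<K}p_ig^iW_i.$$
Summing over the pairs $(X',Y')$ of block $K$, put
$$V_H=-\frac1N\sum g(X')Y'\,\mathbb I_{\{X'\in H\}},\qquad V_U=-\frac1N\sum g(X')Y'W(X')\,\mathbb I_{\{X'\in U\}}.$$
Let $T_n$ be the median of the $B$ values of $V_H+V_U^+$. *The test rejects if $T_n>\rho_n$.*

**Regular points.** Let $\bar D(S)$ be the $\mu$-average of $D$ over $S$. Call $x$ *regular* if, for all $\ell^2\le k\le n/4$,
$$\frac k{2n}<\mu(S_k(x))\le\frac{2k}n,\qquad |D_{n,k}(x)-\bar D(S_k(x))|\le4\sqrt{\ell/k}.$$
The variable $\mu(S_k(x))$ is distributed as the $(k+1)$-th smallest of $n$ independent uniform variables. Given $S_k(x)$, the $k$ nearest pairs, in random order, are independent copies of $(X,Y)$ conditioned on $X\in S_k(x)$ (see [2]). By Chernoff's and Hoeffding's inequalities, the three bounds fail with probabilities at most $e^{-k/6}$, $e^{-k/4}$ and $2n^{-8}$. So each $x$ is regular with probability $1-O(n^{-7})$.

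Define regularity of $\hat x$ in the same way. Let $E$ consist of the points outside the support and of those $x$ for which $x$ or $\hat x$ is not regular. By Markov's inequality,
$$\mathbb P\{\mu(E)>n^{-4}\}=O(n^{-3}).\tag{5}$$

Let $x$ be a regular point of the support. Let $S$ be a ball centered at $x$ with $0<\mu(S)\le y$, where $\ell^2/n\le y\le1/12$. Then $S\subset S_k(x)$ for $k=\lceil2ny\rceil\le3ny$. In each class it follows that
$$|\bar D(S)-D(x)|\le\Lambda(2wk/n)^{1/d}\le\sigma\,(6\sigma^2ny/\ell)^{1/d}.\tag{6}$$
If $x\in G$, then the choice $y=4\ell/(n\sigma^2)$ gives
$$|\tilde D(x)-D(x)|\le4\sigma+24^{1/d}\sigma\le r/4.\tag{7}$$

We shall use Besicovitch's covering theorem [11, Theorem 2.7]. It states that if each point of a bounded set is the center of a closed ball from a given family, then countably many of these balls cover the set, with overlap bounded in terms of the dimension.

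**Theorem 1.** *Condition on $\mathcal D_n$, assume that $\mu(E)\le n^{-4}$, and remove $E$ from $H$ and $U$. Put $A=\int_{H\cup U}(gD)^-d\mu$. Then $\mathbb EV_H\le A$, and uniformly over the class,*
$$L(g)-L^*-o(\rho)\le A\le L(g)-L^*,\tag{8}$$
$$A-O(\Lambda^{1+\alpha}\rho)\le\mathbb E\{V_H+V_U\}\le7^KA+o(\rho),\tag{9}$$
$$\operatorname{Var}V_H+\operatorname{Var}(V_H+V_U)\le e^{-2K}\max\{\rho,A\}^2.\tag{10}$$

*Proof.* We first show that
$$\mu\{x\notin E:\sigma(x)>\Lambda y\}\lesssim\delta^\alpha(t/y)^{d+2},\qquad y\ge t.\tag{11}$$
The set is empty for $\mathcal P_1$ and $\mathcal P_2$. For $\mathcal P_3$, a point $x\notin E$ with $w(x)>v$ is the center of a ball of radius $R\lesssim1$ and measure at most $2R^d/v$. In a Besicovitch subcover, $\sum R^d\lesssim1$. These points therefore have measure $O(1/v)$, and (11) follows from (3).

In particular, $\mu(G^c\setminus E)\le\xi/n=o(\rho)$. By (7), we have $|D|\le r$ on $U$, $gD<-r/4$ on $H$, and $gD>0$ on the rest of $G\setminus E$. This proves (8) and $\mathbb EV_H=\int_H(gD)^-d\mu\le A$.

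*The expectation.* Fix $x\in U$. In a given block, the ball through the $(k_j+1)$-th neighbor has measure at most
$$2k_j/N\le40\cdot2^{-j}\ell/(n\sigma^2),$$
except with probability $e^{-k_j/4}$, which is smaller than any power of $n^{-1}$. Given this ball, $D_j^{(b)}(x)$ has variance at most $1/k_j\le2^j\sigma^2$. Since $240^{1/d}<16$, (6) yields
$$|\mathbb ED_j^{(b)}-D|\le r2^{-j/d},\qquad \mathbb E(D_j^{(b)}-D)^2\le r^22^j/4.$$
Put $z_j=\mathbb EZ_j^{(b)}$ for $j\le M$, and $z_{M+1}=(D-\mathbb ED_M^{(b)})/r$. Then
$$\sum_{j=0}^{M+1}z_j=D/r,\qquad |z_j|\le3\cdot2^{-j/d},\qquad \mathbb E(Z_j^{(b)})^2\le4\cdot2^j.\tag{12}$$
Expand $(\sum_jz_j)^i$. As the blocks are independent, the terms with index sum at most $M$ add up to $\mathbb EW_i$. Hence
$$|\mathbb EW_i-(D/r)^i|\le3^i2^{-M/(2d)}\Big(\sum_{j\ge0}2^{-j/(2d)}\Big)^i\le(12d)^K2^{-5dK}.$$
Because $84d\cdot2^{-5d}\le1/4$, we obtain $|\mathbb EW-P(gD/r)|\le4^{-K}$. By (11) and the margin condition, $\int_U|D|d\mu\le\ell^{O(1)}\rho$. Therefore
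$$\mathbb EV_U=-\int_UgD\,P(gD/r)\,d\mu+o(\rho).$$
In view of (4), the bounds (9) follow once we show that
$$\int_U|D|\min\Big\{1,\Big(\frac r{m^2|D|}\Big)^q\Big\}d\mu\lesssim\Lambda^{1+\alpha}\rho.$$
On $\{\sigma=\Lambda t\}$ the number $y=r/m^2$ is of order $\Lambda\delta$. By the margin condition, this set contributes at most
$$Cy^{1+\alpha}+C\sum_{i\ge0}2^{-iq}(2^{i+1}y)^{1+\alpha}\lesssim y^{1+\alpha}.$$
Elsewhere we bound the integrand by $r/m^2$, and (11) gives the contribution $O(\Lambda t\delta^\alpha/m^2)=O(\Lambda\rho)$.

*The variance.* We need a bound for linear functionals of the nearest neighbor estimate.

**Lemma 1.** *If $2k\le N$ and $\psi\in L_2(\mu)$, then*
$$\operatorname{Var}\int\psi D_{N,k}\,d\mu\lesssim(N^{-1}+e^{-k/4})\int\psi^2d\mu.$$

*Proof of Lemma 1.* The ball $S^x=\{z:\mu(S_{x,\|x-z\|})\le2k/N\}$ has measure $2k/N$. Lemma 6.2 of [5] states that $\mu\{x:\mu(S_{x,\|x-z\|})\le y\}\le\gamma_dy$ for all $z$ and $y$, where $\gamma_d$ depends only on $d$. So $\mu\{x:z\in S^x\}\le2\gamma_dk/N$.

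Define $D^\circ(x)$ like $D_{N,k}(x)$, but with the labels of points outside $S^x$ replaced by zero. The two differ by at most one, and they differ with probability at most $e^{-k/4}$. By the Cauchy–Schwarz inequality, this accounts for the second term of the bound.

Resampling one observation changes $D^\circ(x)$ by at most $2/k$, and only if the old or the new point is in $S^x$. By Cauchy–Schwarz again, the expected squared change of $\int\psi D^\circ d\mu$ is at most
$$\frac4{k^2}\cdot\frac{4\gamma_dk}N\cdot\frac{4k}N\int\psi^2d\mu.$$
The Efron–Stein inequality gives the first term. $\square$

The statistic $V_U$ is a linear combination of averages
$$\Gamma=\frac1N\sum\mathbb I_{\{X'\in U\}}\,g(X')^{i+1}Y'\prod_{b\le i}Z^{(b)}_{j_b}(X'),\qquad j_1+\dots+j_i\le M,$$
with coefficients whose absolute values sum to at most $7^K2^{M+K}$. By (12), the product and all its subproducts have second moment at most $4^K2^M$ at each point of $U$. So the conditional variance of $\Gamma$, given the first $K-1$ blocks, has expectation at most $\xi\mu(U)/n$.

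To the conditional expectation $\int_Ug^{i+1}D\prod_bZ^{(b)}_{j_b}d\mu$ we apply the Efron–Stein inequality with the blocks as variables. As a function of block $b$, it equals $\int\psi\,(D^{(b)}_{j_b}-D^{(b)}_{j_b-1})d\mu$, where
$$\psi=\mathbb I_U\,g^{i+1}\frac Dr\prod_{b'\ne b}Z^{(b')}_{j_{b'}},\qquad \mathbb E\int\psi^2d\mu\le4^K2^M\mu(U).$$
Split $U$ according to the $O(\ell)$ values of $k_0$, and use Lemma 1 on each part. This gives $\operatorname{Var}\Gamma\le\xi\mu(U)/n$, and thus $\operatorname{Var}V_U\le\xi\mu(U)/n$. Furthermore, $\operatorname{Var}V_H\le\mu(H)/N\le A/(9tN)$.

For $\mathcal P_1$ we use $\mu(U)\le1$ and
$$n\delta\rho\ge n\rho^2=n^{(d-2\alpha)/(d+2)+o(1)},$$
where $2\alpha<d$. For $\mathcal P_2$ and $\mathcal P_3$, the strong margin condition and (11) give $\mu(U)\le\xi\delta^\alpha$, while $n\delta\rho$ equals $n^{(d-\alpha)/(d+2)+o(1)}$ and $n^{d/(d+2+\alpha)+o(1)}$, respectively. In each case (10) follows for small $\kappa$. $\square$

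It remains to control $g$ under the null hypothesis.

**Lemma 2.** *If $\Delta=0$ and $\mu(E)\le n^{-4}$, then $L(g)-L^*\le8^{-K}\rho$.*

*Proof.* By (1), $|\hat D(\hat X)|=\mathbb E\{|D(X)|\mid\hat X\}$. Markov's inequality then shows that, for Borel sets $F$ and $y>0$,
$$\int_F|\hat D|d\hat\mu\le y\hat\mu(F)\quad\Longrightarrow\quad\int_F|\hat D|d\hat\mu\le2y\,\mathbb P\{\hat X\in F,\ |D(X)|\le2y\}.\tag{13}$$
We have to bound the integral of $|\hat D|$ over $\{g\hat D<0\}$. The irregular points contribute at most $n^{-4}$. We divide the regular points $u$ of this set into two types, according to the behavior of $\hat D$ on $F_u=\hat S_{\hat k}(u)$.

*First type: $\hat D(u)\hat D\ge0$ almost everywhere on $F_u$.* Since $g$ errs at $u$, the average of $|\hat D|$ over $F_u$ is at most $4\hat\sigma$, where $\hat\sigma=(\ell/\hat k)^{1/2}$. Cover any bounded part of these points by Besicovitch's theorem and apply (13) to each ball. Their total contribution is thus
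$$O\big(\hat\sigma\,\mathbb P\{|D(X)|\le8\hat\sigma\}\big).$$
For $\mathcal P_2$ and $\mathcal P_3$ this is $O(\eta^{1+\alpha})=O(16^{-K}\rho)$. For $\mathcal P_1$ it is at most $\xi\delta^{1+(d-s)/2}$, which is $o(8^{-K}\rho)$ because $\alpha<(d-s)/2$.

*Second type: $\hat D(u)\hat D(u')<0$ for a set of $u'\in F_u$ of positive measure.* For $\mathcal P_1$, continuity and (1) imply that no function $D(u,\cdot)$ takes both signs. Hence $D(u,v)D(u',v)\le0$ for all $v$, and
$$|D(u,v)|\le C\hat R_{\hat k}(u)\lesssim(\hat k/n)^{1/s}\lesssim\eta.$$
The weak margin condition bounds the contribution by $O(\eta^{1+\alpha})$.

For the other classes, the set $\{|\hat D|\le\eta\}$ contributes $O(\eta^{1+\alpha})$ by (13). For $\mathcal P_2$ it contains all points of the second type, since $C(2\hat k/n)^{1/s}\le\xi\delta^{d/s}\le\eta$.

For $\mathcal P_3$ and $y\le1$, cover the support of $\hat\mu$ by $O(y^{-s})$ cubes of diameter $y/C$. A cube containing a point $u$ of the second type with $|\hat D(u)|>y$ lies in $F_u$, so its measure is at most $2\hat k/n$. Summing over $y=2^i\eta\le1$, $i\ge0$, we bound the remaining contribution by
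$$O(\ell\eta^{1-s}\hat k/n)\le\xi\delta^{d-s}\rho=o(8^{-K}\rho).\qquad\square$$

**Corollary 1.** *The test satisfies (I) and (II). For a constant $c$, it accepts with probability $O(n^{-3})$, uniformly over the members of the class with $\Delta\ge c\Lambda^{1+\alpha}\rho_n$.*

*Proof.* By (5), we may assume that $\mu(E)\le n^{-4}$. Removing $E$ from $H$ and $U$ then changes $T_n$ with probability at most $n^{-3}$. Note that $V_H+V_U^+=\max\{V_H,V_H+V_U\}$.

If $\Delta=0$, then $A\le8^{-K}\rho$ by Lemma 2, so both $V_H$ and $V_H+V_U$ have expectation at most $\rho/2$. Next let $\Delta\ge c\Lambda^{1+\alpha}\rho$ with a large $c$. Since $g$ depends only on $\hat x$, we have $L(g)-L^*\ge\Delta$. So $A\ge\rho$ and $\mathbb E\{V_H+V_U\}\ge\rho+A/2$.

In both cases, by (10) and Chebyshev's inequality, a group falls on the wrong side of $\rho$ with probability at most $e^{-K}$. The groups are independent given $\mathcal D_n$. Hence the median errs with probability at most $2^Be^{-KB/2}=O(n^{-3})$.

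For (I), assume only that $X$ has a density, and take $H$ as originally defined. By the Borel–Cantelli lemma and Fubini's theorem, a.s. $\mu$-almost every $x$ is regular for all large $n$. Then
$$w(x)\le1+2\sup\{R^d/\mu(S_{x,R}):R>0,\ \mu(S_{x,R})\le1/2\},$$
which is finite $\mu$-almost everywhere by Lebesgue's differentiation theorem. Thus $\sigma(x)/(\Lambda t)$ stays bounded and $x\in G$ eventually. The same theorem gives $\tilde D(x)\to D(x)$.

Consequently, if $D(x)\ne0$, then for large $n$ we have $x\in H$ exactly when $g(x)D(x)<0$. Dominated convergence yields
$$-\int_HgD\,d\mu=L(g)-L^*+o(1)\ge\Delta-o(1)\quad\text{a.s.}$$
By Hoeffding's inequality, a.s. all $B$ values of $V_H$ are eventually within $1/\ell$ of the left-hand side. Therefore $\liminf_nT_n\ge\Delta$ a.s. $\square$

The choice $\Lambda=\Lambda_0$ proves (I)–(III) for the first three rows of the table. If $C$ is unknown, then any $\Lambda=\Lambda_n\le\ell$ tending to infinity gives a strongly consistent test. The rate is then multiplied by $\Lambda_n^{1+\alpha}$, which may grow arbitrarily slowly.

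## 3 A moment-matching lower bound

As in [10], [8] and [3], we compare two priors whose low-order moments agree. Property (IV) follows if the two mixture distributions of the data have total variation distance $o(1)$, and each prior is concentrated, with probability $1-o(1)$, on the corresponding part of the class.

**Lemma 3.** *For $\varepsilon>0$ and an integer $K_0\ge1$, there is a finitely supported signed measure $\nu$ on $[0,1]$, of total variation at most $e^{2K_0\sqrt\varepsilon}$, such that $\int f\,d\nu=f(-\varepsilon)$ for all polynomials $f$ of degree at most $K_0$.*

*Proof.* This is classical Chebyshev extrapolation. Interpolate at the nodes $y_i=\sin^2(i\pi/(2K_0))$, $0\le i\le K_0$, and give $y_i$ the value of its Lagrange polynomial at $-\varepsilon$ as weight. The sign of this weight is $(-1)^i=\mathcal T_{K_0}(1-2y_i)$. So the total variation is $\mathcal T_{K_0}(1+2\varepsilon)\le e^{2K_0\sqrt\varepsilon}$. $\square$

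From now on $K_0=\lceil44\ell\rceil$, so that
$$\sum_{j>K_0}(4\ell)^j/j!\le4^{-K_0}.\tag{14}$$
We write $\langle y\rangle$ for the unit mass at $y$, and $\nu^\pm$ for the positive and negative parts of $\nu$.

Divide $[0,1]^d$ into cells of side $h$. Let $\varphi_i(x)$ be the minimum of $1$ and $4/h$ times the sup-norm distance from $x$ to the complement of cell $i$. It equals one on the concentric cube of side $h/2$. We use regression functions
$$D=D_0+\sum_i\theta_i\varphi_i,\qquad|\theta_i|\le h,\tag{15}$$
where the sum runs over cells of a common measure $\omega$, on which $|D_0|\le1/2$. The sum is Lipschitz with constant $4$.

**Lemma 4.** *Let these cells be arranged into at most $n$ groups of size $k$. Under prior $\iota\in\{0,1\}$, let the coefficient vectors of the groups be independent and identically distributed, with moments $m_\iota(\mathbf j)=\mathbb E\prod_{i\le k}\theta_i^{j_i}$. Then the total variation distance of the two mixtures of $2n$ observations is at most $n\sqrt\Sigma$, where*
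$$\Sigma=\sum_{\mathbf j}\big(m_1(\mathbf j)-m_0(\mathbf j)\big)^2\prod_{i\le k}\frac{(4n\omega)^{j_i}}{j_i!}.$$

*Proof.* Condition on the observation vectors, which have the same law under both priors. Labels in different groups are independent, so it suffices to add the distances of the groups.

Relative to $\theta=0$, an observation in cell $i$ has likelihood ratio $1+\theta_i\zeta$, where $\zeta=\varphi_i(X)Y/(1+YD_0(X))$. Under $\theta=0$, these variables $\zeta$ are independent and centered, with variances at most $2$. Their products over different subsets of observations are orthogonal.

A subset with $j_i$ points in cell $i$, for each $i$, therefore contributes at most $2^{\sum j_i}(m_1(\mathbf j)-m_0(\mathbf j))^2$ to the squared $L_2$ distance of the mixture likelihood ratios. The expected number of such subsets is at most $\prod_i(2n\omega)^{j_i}/j_i!$. The Cauchy–Schwarz inequality completes the proof. $\square$

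**Theorem 2.** *For large $C$, property (IV) holds with the rates in the first three rows of the table. For $\mathcal P_1$, this bound holds for all $0\le\alpha\le1$.*

*Proof.* Define $\delta$ and $t$ as in Section 2, and let $h=1/\lceil1/t\rceil$. Let $I\subset[0,1]$ be the union of the middle halves of the grid intervals. We take $X$ uniform on one of three sets.

(a) For $\mathcal P_1$ and $\mathcal P_2$ with $\alpha\le1$, the set is $[0,1]^d$.

(b) For $\mathcal P_2$ with $1<\alpha<d$, it is $I^d$.

(c) For $\mathcal P_3$, it is $I^{d-1}\times I'$. Here $I'$ consists of $[2,3-\delta^\alpha/2]$ and of the central subintervals of length $\delta^\alpha h/2$ of the grid intervals in $[0,1]$.

Let $Q=[0,\beta]^d$. In (a) and (b), $\beta$ is the largest multiple of $h$ not exceeding $\delta^{\alpha/d}/4$, and in (c), $\beta=1$. In each case $\mu(Q)\asymp\delta^\alpha$ and the number of cells in $Q$ tends to infinity. By (3), $n\omega h^2\le\ell$.

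Put $b=h/(2K_0^2)\asymp\delta$. In (15), sum over the cells of $Q$ and take
$$D_0(x)=b+\min\{1/2,\operatorname{dist}_\infty(x,Q)\}.$$
Apply Lemma 3 with $\varepsilon=K_0^{-2}$. The measures $\nu^+$ and $\nu^-+\langle-\varepsilon\rangle$ have the same moments of orders $0,\dots,K_0$, and their common mass is less than $5$. Normalize them, and draw the $\theta_i/h$ independently from the first under prior $0$ and from the second under prior $1$. Lemma 4 with $k=1$ and (14) bound the total variation distance by $2n2^{-K_0}\to0$.

Next we check membership in the class. The function $D$ is Lipschitz with constant $5$. In (a) and (b), $\mu(S_{x,R})\gtrsim R^d$ for $x$ in the support and $R\le\sqrt d$, which gives the modified Lipschitz condition. We have $D\ge-b$ everywhere. Moreover, $D\ge1/4$ on an event that depends only on the last component and has probability at least $1/2$. So $\hat D>0$, and the conditions on its sign changes are void.

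For the strong margin condition, it suffices to consider $y<1/2$. If $y\ge b$, then $\mathbb P\{|D(X)|\le y\}$ is at most $2^d(\beta+y)^d$ in (a) and (b), and at most $\mu(Q)$ in (c). Both bounds are $O(y^\alpha)$. If $y<b$, then the probability is zero in (b) and (c), since every $\theta_i$ is either nonnegative or $-2b$. In (a), the event requires $|1-2\varphi_i|\le y/b$ in some cell of $Q$. Its probability is $O(\delta^\alpha y/b)=O(y^\alpha)$, because $\alpha\le1$. None of these constants depends on $C$.

Under prior $0$ we have $D>0$, so $\Delta=0$. Under prior $1$, with probability tending to one, at least a sixth of the coefficients equal $-2b$. As $\hat D>0$, we then have
$$\Delta=\int D^-d\mu\ge2^{-d}b\,\mu(Q)/6\gtrsim\delta^{1+\alpha}=\rho_n.\qquad\square$$

Together with Corollary 1, this settles the first three rows. In (c) the density equals $2^{d-1}$ on its support. Thus a lower bound on the density does not improve the rate for $\mathcal P_3$ unless the shape of the support is restricted as well.

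## 4 A sign-comparison test above the critical exponent

The inequality $\alpha<(d-s)/2$ entered the proof of Lemma 2. We now show that it marks an actual change of the rate. In the lower bound, a few columns of cells with unusually many bumps hide the sign changes in the other columns. Rare large components play a similar role in lower bounds for tolerant testing; see [9] and the references there.

**Theorem 3.** *Let $0\le\alpha\le1$ and $\rho_n=(\ln n/n)^{(1+\alpha)/(d+2)}$. There is a test satisfying (I)–(III) for $\mathcal P_1$. If $\alpha>(d-s)/2$ and $C$ is large, then (IV) holds too.*

*Proof.* Let $t=(\ell/n)^{1/(d+2)}$. Take $r=36\Lambda_0t$ and $\tilde D$ as in Section 2 with margin exponent $0$.

*The test.* Consider the grid of mesh $1/\lceil1/t\rceil$ in $[0,1]^d$. Reject if there are grid points $x,x'$ with
$$\hat x=\hat x',\qquad\tilde D(x)>r/2,\qquad\tilde D(x')<-r/2.$$
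With probability $1-O(n^{-6})$, all grid points are regular and satisfy (7). Assume this event.

If $\Delta=0$, then no $D(u,\cdot)$ takes both signs, so the test accepts. Put $r'=r+C\sqrt d\,t$. If some $D(u,\cdot)$ takes a value above $r'$ and a value below $-r'$, then rounding to the grid shows that the test rejects. Otherwise (1) gives
$$\Delta\le\mathbb E\{|D(X)|\mathbb I_{\{|D(X)|\le r'\}}\}\lesssim t^{1+\alpha}.$$
This proves (II) and (III). To obtain (I), reject also when the test of Section 2 for margin exponent $0$ rejects.

*The priors.* Let $(d-s)/2<\alpha\le1$, so that $s=d-1$. Take $X$ uniform on $[0,1]^d$ and $D_0=0$ in (15), summing over all cells. Put
$$\chi=\frac{2\alpha-1}{d+2},\qquad R=n^{\chi/10},\qquad J=\lceil9/\chi\rceil.$$
Choose $h\asymp t$ such that $k=1/h$ is an integer and $\tau:=4nh^{d+2}\le\ln R$. Let $p=h^\alpha$ and $a=c_0h$, where $0<c_0<1/2$. By Lemma 3 and an affine change of variable, there is a signed measure $\nu$ on $[a,h]$ with the same moments as $\langle-a\rangle$ up to order $K_0$. Its total variation is at most $e^{4K_0\sqrt{c_0}}$. Fix the constant $c_0$ so small that this is at most $R$.

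A *column* consists of the $k$ cells with a common projection on the first $d-1$ coordinates. Each column independently receives a random measure $\lambda$ on $[-h,-a]\cup[a,h]$, of mass $|\lambda|\le1$. Given $\lambda$, its coefficients are independent with law $\lambda+(1-|\lambda|)\langle0\rangle$. Call $\lambda$ *one-signed* if it is carried by one of the two intervals.

Consider the functions
$$F(\lambda)=\prod_{i=1}^v\int\theta^{j_i}\lambda(d\theta),\qquad0\le v\le J,\quad1\le j_i\le K_0,\tag{16}$$
defined also for signed $\lambda$. They are homogeneous of degree $v$. Put
$$\lambda_\pm=p\langle\pm a\rangle,\qquad\lambda_1=\lambda_++p\nu^+,\qquad\lambda_2=p\nu^-.$$
The function $z\mapsto F(\lambda_1+z\lambda_2)$ is a polynomial of degree at most $J$. So there are numbers $e_0,\dots,e_J$, depending only on $J$, with
$$F(\lambda_++\lambda_-)=F(\lambda_1-\lambda_2)=\sum_{z=0}^Je_zF(\lambda_1+z\lambda_2).$$
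Let $b_0,\dots,b_J$ solve the Vandermonde system
$$\sum_{i=0}^Jb_ii^v=R^{-v}\mathbb I_{\{v\ge2\}},\qquad 0\le v\le J,$$
where $0^0=1$. Then $b_i=O(R^{-2})$, and every $F$ in (16) satisfies
$$\begin{aligned}&F(\lambda_++\lambda_-)+F(0)-F(\lambda_+)-F(\lambda_-)\\&\quad=\sum_{i=0}^Jb_i\Big(\sum_{z=0}^Je_zF\big(iR(\lambda_1+z\lambda_2)\big)-F(iR\lambda_+)-F(iR\lambda_-)\Big).\end{aligned}\tag{17}$$
Indeed, both sides vanish for $v=0,1$, and for $v\ge2$ the identity follows from homogeneity.

Every measure in (17) other than $\lambda_++\lambda_-$ is one-signed. Their largest mass $\bar p$ is $O(R^2p)$. Hence
$$\vartheta:=k\bar p^2e^\tau=O(h^{2\alpha-1}R^5)\le n^{-\chi/3},\tag{18}$$
and in particular $\bar p<1$.

Move the terms with negative coefficients in (17) to the opposite side. Taking $F\equiv1$ shows that the two sides have the same total weight, which is $2+O(R^{-2})$. After normalization, they are two distributions of $\lambda$ under which all functions (16) have equal expectations. Prior $0$, from the right side, is concentrated on one-signed measures. Prior $1$ gives probability at least $1/3$ to $\lambda_++\lambda_-$. Under both,
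$$\mathbb E|\lambda|=O(p),\qquad\mathbb E|\lambda|^2=O(R^2p^2).\tag{19}$$

*The distance.* Apply Lemma 4 with the columns as groups. Suppose that $\mathbf j$ has $v$ nonzero entries. The two moments agree if $v\le J$ and all entries are at most $K_0$. In any case they differ by at most $2\bar p^vh^{\sum j_i}$. By (14) and (18),
$$\Sigma\le4\sum_{v>J}\vartheta^v+4\sum_{v\ge1}v\vartheta^v\sum_{j>K_0}\frac{\tau^j}{j!}=O(n^{-3}).$$
So the total variation distance tends to zero.

*The margin condition.* Note that $kp\ge1$. By (19), the number of nonzero coefficients in a column has mean $O(kp)$ and second moment $O(R^2k^2p^2)$. There are $k^{d-1}$ columns, and $R^2=o(k)$. By Chebyshev's inequality, under either prior the proportion of nonzero coefficients is $O(p)$ with probability tending to one. As these coefficients have modulus at least $a$, on this event
$$\mathbb P\{0<|D(X)|\le y\}\lesssim h^\alpha\min\{1,y/h\}\le y^\alpha,$$
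with a constant independent of $C$. Thus the distribution belongs to $\mathcal P_1$ for large $C$.

*The separation.* Under prior $0$, no $D(u,\cdot)$ takes both signs, so $\Delta=0$. Under prior $1$, consider a column with $\lambda=\lambda_++\lambda_-$, and let $N_\pm$ count its coefficients equal to $\pm a$. By (1), it contributes at least $a(h/2)^d\min\{N_+,N_-\}$ to $\Delta$.

The column contains at least $kp/4$ disjoint stretches of $\lceil1/p\rceil$ cells. Each stretch contains both signs with probability bounded away from zero. Hence $\min\{N_+,N_-\}$ has mean $\gtrsim kp$, and its second moment is $O(k^2p^2)$. Chebyshev's inequality over the columns gives, with probability tending to one,
$$\Delta\gtrsim k^{d-1}\cdot kp\cdot h^{d+1}=h^{1+\alpha}\asymp\rho_n.\qquad\square$$

For the testing problem of [7], where one component is deleted, the detection rate over $\mathcal P_1$ is therefore $(n\ln^{2d+3}n)^{-(1+\alpha)/(d+2)}$ if $\alpha<1/2$, and $(n/\ln n)^{-(1+\alpha)/(d+2)}$ if $1/2<\alpha\le1$. The proof of Lemma 2 shows that the members of $\mathcal P_1$ satisfying the strong margin condition belong to $\mathcal P_2$, with a larger constant. For them, the faster rate holds on the whole range $0\le\alpha\le1$.
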